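# Exponential Settling Time of an Analog Linear Programming Circuit with Delayed Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analog circuit of Vichik and Borrelli solves a linear program (LP) at steady state. In hardware, each of its $m$ ideal diodes is a switch operated by a comparator. We study its worst-case settling time when the linear network responds instantly, the on-resistance of the switches is small, and each switch acts after an inertial delay of at least one time unit. Delays are drawn independently from arbitrary distributions, which may depend on the switch and on the direction of switching but not on the signals. For every choice of distributions there is an LP on which the circuit needs time $2^{\Omega(m)}$ with high probability. The order of the exponent is optimal, since the delays $1,3,9,\dots$ settle every well-posed circuit in time less than $3^m$. We also let the designer tune the delays to the constraint matrix. Even then, for suitable matrices, some right-hand side and initial switch state force time $2^{\Omega(m)}$ for deterministic delays and $2^{\Omega(m/\log m)}$ for random delays.

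## I. Introduction

Vichik and Borrelli [1] map an LP to a network of positive and negative resistors, sources and ideal diodes. They prove that its steady state is an optimizer once the cost voltage is low enough. Their target is Model Predictive Control (MPC), in which one constraint matrix is used with many right-hand sides.

The design has no capacitors or inductors. Remark 3 of [1] therefore anticipates solution times comparable to the response times of the components. We ask how far faster components can take this promise.

In the prototype of [1], a diode consists of a comparator and an analog switch. Suppose that wires and negative resistors are made infinitely fast, so that only the switches are delayed. The designer may match the delays, stagger them, make opening slower than closing, or add random jitter. Can any such choice guarantee settling within polynomially many delays?

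We show that none can, in the model of independent, signal-independent inertial delays of Section III. Time is measured in units of the shortest available delay, and $m$ is the number of inequalities.

1. Geometrically staggered delays settle every well-posed circuit in time at most $3^m-2^m$ (Theorem 1).
2. For any delay distributions, one explicit LP, with its inequalities suitably assigned to the switches, takes time $2^{\Omega(m)}$ from the all-open state (Theorem 2).
3. In the MPC setting the delays may be chosen after the matrix. For suitable matrices, the worst right-hand side and initial state still take time $2^{\Omega(m)}$ for deterministic delays, and $2^{\Omega(m/\log m)}$ for random ones (Theorem 3).

The lower bounds hold for all sufficiently small on-resistances. They use only instances that the ideal circuit of [1] solves correctly.

Section II reviews related results, and Section III sets up the circuit with delayed switches. The three theorems are proved in Section IV. Section V gives a four-switch circuit that never settles, and Section VI lists what remains open.

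## II. Previous works

### A. Dynamics of analog optimization circuits

Diode networks for mathematical programming go back to Dennis [2]. The analysis in [1] is static and leaves the dynamics for later work. Vichik, Arcak and Borrelli [3] give a stability criterion for a switched affine model of the quadratic programming version of the circuit. Marcus and Westervelt [4] showed that delays can make a symmetric analog network oscillate. The inertial delay that we use is a standard model for asynchronous logic [5].

### B. Switching circuits and pivoting methods

With an instantaneous linear network, flipping a switch is a principal pivot in a linear complementarity problem [6]. Particular delays give known algorithms.

- Equal delays give the primal-dual active-set method. It can cycle on a strictly convex quadratic program with three variables [7].
- Widely separated delays give Murty's least-index rule. It is finite [8], but can take exponentially many steps on symmetric positive definite matrices [9].
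- Geometric delays give the random active-set method of Gu and Gao with fixed probabilities. It terminates almost surely [10].
- Identical geometric delays with a large mean approach the Random-Edge rule. Morris proved a superexponential lower bound for this rule on nonsymmetric P-matrices [11].

Each of these results concerns one kind of timing. Two results concern all rules: every sequence of single pivots is short for K-matrices [12], and sink finding takes superpolynomial time on abstract cube orientations [13]. The latter orientations need not come from a circuit.

The new contribution is an exponential lower bound for all delay distributions at once, on the unmodified circuit of an LP, together with its fixed-matrix versions.

Several ingredients are borrowed. Theorem 1 is a timed form of Murty's finiteness argument. Binary counters underlie pivoting lower bounds since Klee and Minty [14], and randomized counters appear in [15]. Rapidly growing bounds that activate constraints one at a time are a known worst case for projection onto a simplex [16].

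## III. Electric circuit with delayed switches

### A. Linear network

As in [1], the LP is

$$\min_V\ c^TV\quad\text{s.t.}\quad A_{\rm eq}V=b_{\rm eq},\qquad A_{\rm ineq}V\le b_{\rm ineq}. \tag{1}$$

The vector $c$ and the stacked matrix $A$ are non-negative, and $A$ has no zero row. Let $a_i^T$ be row $i$, let $g_i=a_i^T\mathbf 1$, and let $r_i=a_i^TV-b_i$. The inequalities are numbered $1,\dots,m$.

Variable node $j$ has potential $V_j$. It is joined to constraint node $i$ by the conductance $A_{ij}$, and to a node held at $U_{\rm cost}$ by the conductance $c_j$. Constraint node $i$ has potential $U_i$. It sends a current $I_i$ into a negative resistor and a source, whose terminal has potential $U_i'=(b_i-I_i)/g_i$. This last connection is a wire for an equality and a diode for an inequality.

Kirchhoff's current law gives

$$a_i^TV=g_iU_i+I_i,\qquad cU_{\rm cost}+A^TU=\operatorname{diag}(c+A^T\mathbf 1)V .$$

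Set $\mu_i=I_i/g_i$ and eliminate $U$. The result is

$$QV+A^T\mu=U_{\rm cost}\,c,\qquad U_i-U_i'=r_i/g_i, \tag{2}$$

where $Q$ is the symmetric matrix with

$$V^TQV=\sum_jc_jV_j^2+\sum_i\sum_jA_{ij}\bigl(V_j-a_i^TV/g_i\bigr)^2. \tag{3}$$

**Assumption 1 (well-posed circuit).** The rows of $A_{\rm eq}$ are linearly independent and $Q$ is positive definite.

By (3), $Q$ is positive definite whenever every variable node is connected to the cost node through resistors.

With ideal diodes, the steady state $V$ is the unique minimizer of $\frac12V^TQV-U_{\rm cost}c^TV$ over the feasible set of (1). We call an LP with a cost voltage *admissible* if three conditions hold:

- Assumption 1 is satisfied.
- The primal and dual optimal sets are nonempty and bounded, as required in [1].
- The ideal steady state is an optimizer of (1) at this cost voltage and at every lower one.

**Remark 1.** The last condition need only be checked at the given voltage. Let $\lambda$ be dual optimal, so that $c+A^T\lambda=0$. If $U_{\rm cost}$ is lowered by $\delta$, the same optimal $V$ is a steady state with multipliers $\mu+\delta\lambda$. Also, under Assumption 1, the dual optimal set is bounded whenever some feasible point satisfies all inequalities strictly.

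**Remark 2.** The right-hand side can replace the linear term $-U_{\rm cost}c^TV$ by any $q^TV$. Solve $QV^0=U_{\rm cost}c+q$ and substitute $V=\tilde V+V^0$, $b=\tilde b+AV^0$. The LP is only translated, and the first equation of (2) becomes $Q\tilde V+q+A^T\mu=0$. We will specify instances by $\tilde b$ and $q$, and drop the tildes. Each is then available at every cost voltage.

### B. Switch

Replace each diode by a switch with on-resistance $R>0$. A *state* is the set of closed switches. In a given state, (2) is completed by

$$r_i=0\ \ \text{(equality)},\qquad \mu_i=0\ \ \text{(open)},\qquad r_i=Rg_i^2\mu_i\ \ \text{(closed)}. \tag{4}$$

These are the optimality conditions of a strictly convex quadratic under independent equalities, so they have a unique solution. We assume that the network takes this solution instantly.

The comparator asks for a closed switch when $U_i>U_i'$ and for an open one when $U_i<U_i'$. Define the *signal* of switch $i$ to be $\mu_i$ if it is closed and $-r_i$ if it is open. The switch is *wrong* if its signal is negative, and *right* otherwise.

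If every switch is right, then $V$ is the unique minimizer of

$$\tfrac12V^TQV-U_{\rm cost}c^TV+\sum_{i=1}^m\frac{\max(r_i,0)^2}{2Rg_i^2} \tag{5}$$

under the equalities. This quadratic penalty solution tends to the ideal steady state as $R\to0$.

A state is *regular* if its closed rows and the equality rows are linearly independent. In a regular state the equations remain nonsingular at $R=0$. Hence a signal that is nonzero at $R=0$ keeps its sign for all small $R>0$.

### C. Delay

Every switch has a closing-delay distribution and an opening-delay distribution, both on $[1,\infty)$. When it becomes wrong, it starts a timer with an independent draw from the appropriate distribution. This also happens if it is wrong at time $0$ or just after its own flip.

The switch flips when the timer expires. If it becomes right earlier, the timer is discarded. Switches whose timers expire together flip together. The delays are *deterministic* if all the distributions are point masses.

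The *settling time* $T\in[0,\infty]$ is the first time at which every switch is right.

## IV. Analysis of the settling time

### A. Staggered delays always settle

**Theorem 1 (upper bound).** Let Assumption 1 hold and let $R>0$. Give switch $k$ the delay $\tau_k=3^{k-1}$ in both directions. Then $T\le3^m-2^m$ from every initial state.

The proof uses a known property of principal pivots [6], which we derive for the circuit.

**Lemma 1.** Suppose two states agree on the switches above $k$ and differ at $k$. If the switches below $k$ are right in both states, then switch $k$ is right in at least one.

*Proof.* Subtract the two copies of (2) and multiply by $\Delta V^T$:

$$\Delta V^TQ\,\Delta V+\sum_{i=1}^m\Delta r_i\,\Delta\mu_i=0 .$$

For $i>k$, both states have $\mu_i$ equal to the same nondecreasing linear function of $r_i$. For $i<k$, both have $\mu_i=\max(r_i,0)/(Rg_i^2)$. All these terms are therefore non-negative.

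If switch $k$ were wrong in both states, one would have $r_k>0$, $\mu_k=0$, and the other $r_k<0$, $\mu_k<0$. Its term would be positive, a contradiction. ∎

*Proof of Theorem 1.* Put $T_k=3^k-2^k$, so that $T_{k-1}<\tau_k$ and $T_k=2T_{k-1}+\tau_k$. We prove the following claim by induction on $k$. Suppose that at time $s$ no running timer of the switches $1,\dots,k$ was started before $s$, and that no higher switch flips during $(s,s+T_k]$. Then the switches $1,\dots,k$ are all right at some time in $[s,s+T_k]$.

The case $k=0$ is empty. For $k\ge1$, switch $k$ cannot flip before $s+\tau_k$. By induction the lower switches are all right at some time $s_1\le s+T_{k-1}$. If switch $k$ is also right, we are done.

Otherwise nothing changes until switch $k$ flips, at a time $s_2\le s_1+\tau_k$. The hypothesis on timers holds again at $s_2$. So the lower switches are all right at some time $s_3\le s_2+T_{k-1}\le s+T_k$, before switch $k$ can flip again. Lemma 1, applied to the states at $s_1$ and $s_3$, shows that switch $k$ is right at $s_3$.

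Taking $k=m$ and $s=0$ proves the theorem. ∎

### B. No choice of delays is fast

**Theorem 2 (lower bound for all delays).** For every $n\ge2$ and every cost voltage there are $R_0>0$ and an admissible LP with $2n$ variables, one equality and $m=2n$ inequalities, with the following property. Given any delay distributions, the inequalities can be assigned to the switches so that, for $0<R<R_0$ and with all switches initially open,

$$\mathbb E\,T\ge 8\bigl((9/8)^n-1\bigr),\qquad \Pr\bigl(T<2^{\lfloor n/32\rfloor-1}\bigr)\le(29/30)^{n/2}. \tag{6}$$

For deterministic delays, $T\ge2^n-1$. If all switches have the same pair of distributions, every assignment works.

The proof has three steps. We define the LP and find the wrong switches in each relevant state. We then show that every trajectory splits into rounds that resemble the steps of a binary counter. Finally, we count the rounds.

Let $h_l=(7n)^{n-l}$ and let $\gamma\in(0,\frac12)$ be small. Using Remark 2 with $q=0$, consider

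$$\begin{aligned}
\min_{x,z}\quad&\sum_{l=1}^nz_l\\
\text{s.t.}\quad&\sum_{l=1}^n(x_l+z_l)=-\sum_{l=1}^nh_l,\\
&x_l\le-h_l &&(\mathsf P_l),\\
&(1-\gamma)x_l+\gamma z_l\le-\tfrac34(1-\gamma)h_l &&(\mathsf S_l),\qquad l=1,\dots,n .
\end{aligned} \tag{7}$$

The plain bound $\mathsf P_l$ and its slanted copy $\mathsf S_l$ form *cell* $l$. A cell is

- *ready* if both its switches are open,
- *armed* if only $\mathsf S_l$ is closed,
- *firing* if both are closed,
- *spent* if only $\mathsf P_l$ is closed.

A firing cell forces $V$ onto the distant intersection of two almost parallel hyperplanes. This excursion will undo the progress made by other cells.

Assumption 1 holds for (7). By (3), $\frac12V^TQV$ differs only by a constant on the equality hyperplane from

$$\Phi(x,z)=\frac12\sum_lx_l^2+\sum_lz_l^2+\frac{\gamma(1-\gamma)}2\sum_l(x_l-z_l)^2. \tag{8}$$

**Lemma 2 (wrong switches).** For all sufficiently small $\gamma>0$, the following states are regular. At $R=0$ all their signals are nonzero, and the wrong switches are exactly those listed.

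| | State | Wrong switches |
|---|---|---|
| (i) | Cell $f$ ready, lower cells spent, higher cells ready or spent | $\mathsf P_f$, $\mathsf S_f$, and $\mathsf P_l$ for spent $l>f$ |
| (ii) | Cell $f$ armed, lower cells spent, higher cells ready or spent | $\mathsf P_f$, and $\mathsf P_l$ for spent $l>f$ |
| (iii) | Cell $f$ firing, other cells ready or spent | $\mathsf S_f$, and $\mathsf P_l$ for all spent $l$ |
| (iv) | All cells spent | None |

The same holds if the last term of (8) is deleted.

*Proof.* The argument applies with or without that term. At $R=0$, the closed rows hold with equality and

$$\nabla\Phi+\sum_{i\text{ closed}}\mu_ia_i=t\mathbf 1 \tag{9}$$

for some scalar $t$. Let $O$ be the set of ready cells.

*States (i), (ii), (iv).* These are regular even at $\gamma=0$. By continuity it suffices to find strict signs there. Equation (9) gives $z_l=t/2$ for all $l$, together with these values:

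| Cell $l$ | $x_l$ | Signal of $\mathsf P_l$ | Signal of $\mathsf S_l$ |
|---|---|---|---|
| ready | $t$ | $-t-h_l$ | $-t-\frac34h_l$ |
| armed | $-\frac34h_l$ | $-\frac14h_l$ | $t+\frac34h_l$ |
| spent | $-h_l$ | $t+h_l$ | $\frac14h_l$ |

The equality constraint yields

$$-t=\frac{e+\sum_{l\in O}h_l}{|O|+n/2},$$

where $e=h_f/4$ in state (ii) and $e=0$ otherwise. In state (iv), $t=0$ and all signals are positive.

In states (i) and (ii), the numerator lies between $h_f/4$ and $(|O|+1)h_f/2$. The denominator lies between $|O|+1$ and $3n/2$. Therefore

$$\frac{h_f}{6n}\le-t\le\frac{h_f}2 .$$

Thus $-t>h_l$ for $l>f$, and $-t<\frac34h_l$ for $l\le f$. The table now gives the stated signs.

*State (iii).* For $\gamma>0$ the closed rows are independent. None involves $z_l$ for $l\ne f$, whereas the equality does. So the state is regular.

The two rows of cell $f$ give $x_f=-h_f$ and

$$z_f=X:=\frac{(1-\gamma)h_f}{4\gamma}.$$

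Spent cells have $x_l=-h_l$. The remaining variables and $t$ are determined by their components of (9) and by the equality. This linear system has a nonsingular limit as $\gamma\to0$, while $X\to\infty$. Dividing by $X$, we get

$$\frac tX\to t_0:=\frac{-1}{|O|+(n-1)/2}<0,\qquad \frac{x_l}X\to t_0\ \ (l\in O),\qquad \frac{z_l}X\to\frac{t_0}2\ \ (l\ne f).$$

For small $\gamma$, every $l\ne f$ thus has $z_l<0$ and $x_l\le-h_l$, the latter strictly if $l$ is ready. All open switches therefore have positive signals.

The other components of (9) give

$$\frac{\mu(\mathsf P_l)}X\to t_0<0\ \ (l\text{ spent}),\qquad \frac{\gamma\mu(\mathsf S_f)}X\to t_0-2<0,\qquad \frac{\gamma\mu(\mathsf P_f)}X\to2-t_0>0 .$$

There are finitely many states, so one small $\gamma$ serves for all. ∎

Fix such a $\gamma$. Choose $R_0$ so that these signs persist for $0<R<R_0$.

The instance is admissible. On the feasible set the cost equals $-\sum_l(x_l+h_l)\ge0$. The optimal set is

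$$x=-h,\qquad \sum_lz_l=0,\qquad \gamma z_l\le(1-\gamma)h_l/4,$$

which is nonempty and bounded. The feasible point $x=-h-\mathbf 1$, $z=\mathbf 1$ satisfies all inequalities strictly. State (iv) at $R=0$ is the ideal steady state and has cost $0$, so Remark 1 applies.

**Lemma 3 (rounds).** Start with all switches open. Until it settles, the trajectory consists of consecutive *rounds*, each lasting at least one time unit. A round is played by the lowest ready cell $f$ and leaves it spent.

The round uses fresh closing delays $\kappa_{\mathsf S},\kappa_{\mathsf P}$ for the switches of cell $f$. If $\kappa_{\mathsf S}\le\kappa_{\mathsf P}$, the cell fires for a time $\omega$, a fresh opening delay of $\mathsf S_f$. In that case each cell $j<f$ ends the round ready if a fresh opening delay $\omega_j$ of $\mathsf P_j$ satisfies $\omega_j\le\omega$.

*Proof.* Suppose that a round begins in a state (i), with both timers of cell $f$ just started. This is true at time $0$.

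Higher spent cells may become ready at any moment. By Lemma 2, this changes neither the type of the state nor the status of any switch outside those cells.

If $\kappa_{\mathsf P}<\kappa_{\mathsf S}$, then $\mathsf P_f$ closes and the round ends.

Otherwise $\mathsf S_f$ closes first or at the same instant. Switch $\mathsf P_f$ stays wrong in state (ii), so state (iii) is reached after time $\kappa_{\mathsf P}$. At that instant $\mathsf S_f$ and all $\mathsf P_j$ with $j<f$ start opening timers, since each was right just before or has just flipped. Every $\mathsf P_j$ with $\omega_j\le\omega$ opens. Ready cells are right in state (iii), so they stay ready. The round ends when $\mathsf S_f$ opens.

In both cases the new state is of type (i) or (iv). In type (i), each switch of the new lowest ready cell was right just before or has just flipped. Its timer therefore starts now, which continues the induction. ∎

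We now assign the switches. Let $w_i$ be a median of the opening delay of switch $i$. Sort the switches by $w_i$, and give the first two to cell $1$, the next two to cell $2$, and so on. Within each cell, name the switches so that $\Pr(\kappa_{\mathsf S}\le\kappa_{\mathsf P})\ge\frac12$. One of the two namings has this property. For identically distributed switches, every assignment meets these requirements.

Call a round of cell $f$ *strong* if $\kappa_{\mathsf S}\le\kappa_{\mathsf P}$ and $\omega\ge w(\mathsf S_f)$. This has probability at least $\frac14$. For $j<f$ we have $w(\mathsf P_j)\le w(\mathsf S_f)$. So a strong round makes cell $j$ ready whenever $\omega_j\le w(\mathsf P_j)$. These last events have probability at least $\frac12$, independently of one another and of the round being strong.

To count rounds, let a *label* be a nonempty strictly decreasing sequence in $\{1,\dots,n\}$. For each label $\sigma$, ending in $f$, draw in advance an independent set of the delays $\kappa_{\mathsf S},\kappa_{\mathsf P},\omega,\omega_1,\dots,\omega_{f-1}$. These draws define a forest $\mathcal F$:

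- The roots are $(1),\dots,(n)$.
- The label $(\sigma,j)$ is a child of $\sigma\in\mathcal F$ if the draws of $\sigma$ are strong and $\omega_j\le w(\mathsf P_j)$.

Initially cell $l$ carries the label $(l)$. A cell carrying $\sigma$ uses the draws of $\sigma$ in its next round and then drops the label. Each child $(\sigma,j)$ passes to cell $j$, which that round has made ready. All other timers use new draws.

A label is used at most once, and the trajectory before its use does not depend on its draws. Hence this procedure gives the trajectory its correct distribution. If the circuit settles, every ready cell eventually plays a round, so every label of $\mathcal F$ has been played. In all cases,

$$T\ge|\mathcal F| .$$

A label of length $d$ belongs to $\mathcal F$ with probability at least $8^{1-d}$. Thus

$$\mathbb E\,T\ge\sum_{d=1}^n\binom nd8^{1-d}=8\bigl((9/8)^n-1\bigr).$$

For deterministic delays, all $2^n-1$ labels belong to $\mathcal F$.

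For the probability bound, take a root $(l)$ with $l>n/2$. Keep only children whose last entry drops by at most $16$, and put $d=\lfloor n/32\rfloor$. Every label in generations $0,\dots,d-1$ has last entry above $16$. Generation $d$ therefore stochastically dominates the generation size $Z_d$ of a Galton–Watson process whose offspring number is $\mathrm{Bin}(16,\frac12)$ with probability $\frac14$ and zero otherwise.

This offspring law has mean $2$ and variance $13$. Hence $\mathbb EZ_d=2^d$ and $\mathbb EZ_d^2\le(1+\frac{13}2)4^d$. The Paley–Zygmund inequality gives $\Pr(Z_d\ge2^{d-1})\ge\frac1{30}$. There are at least $n/2$ such roots, and their trees are independent. This gives (6) and proves Theorem 2. ∎

**Remark 3.** The slow transient is visible at the output. In state (i), $\mathsf P_f$ is violated by at least $h_f/2\ge\frac12$ when $\gamma=R=0$. For small $\gamma$ and $R$, every round therefore begins with a full time unit during which some constraint is violated by more than $\frac14$.

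### C. Delays tuned to the constraint matrix

Theorem 2 wires the LP after seeing the delays. An MPC designer knows $A$ and $c$ beforehand, and could defeat (7) by making every $\mathsf P_l$ close before $\mathsf S_l$. We now reverse the order of these choices.

**Theorem 3 (fixed matrix).** In both parts the cost voltage is arbitrary, the resulting LP is admissible, and the conclusion holds for all sufficiently small $R>0$.

(a) For $N\ge7$ there are $A,c$ with $m=7N$ inequalities such that, for all deterministic delays, some $b$ and some initial state give $T>3^{\lfloor(N-1)/5\rfloor}$. If no opening delay exceeds this number, they can be chosen to give $T=\infty$.

(b) For $N=2^d\ge4$ there are $A,c$ with $m=(4d+1)N$ inequalities such that, for all delay distributions, some $b$ and some initial state give (6) with $n=N/2=\Theta(m/\log m)$.

**Remark 4.** Every initial state is the settled state for some other right-hand side. Choose $\mu$ positive on its closed rows and zero elsewhere, compute $V$ from (2), and choose $b$ to satisfy (4) with $r_i<0$ on open rows. A step change in $b$ can therefore start the trajectories of Theorem 3.

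The idea is to let the right-hand side do the wiring. Let $\Gamma$ be a directed acyclic graph with $2n$ sources, called inputs, and $N$ sinks, called outputs. Assume that it has no isolated vertex. Identify the inputs with the inequalities of (7). A *routing* is a set of $2n$ vertex-disjoint paths from the inputs to outputs. It identifies each inequality of (7) with the output at the end of its path.

**Lemma 4 (routing).** There are $A,c$, with one inequality for each edge and each output of $\Gamma$, that have the following property. For every routing and cost voltage there is a $b$ giving an admissible LP such that, for small $R$, Lemma 2 describes the switches of the used outputs, provided that the path edges are closed and the other edges and unused outputs are open. In all these states, the switches of edges and unused outputs have positive signals.

*Proof.* Keep the variables, cost and equality of (7). For an input $u$, let $p_u$ stand for the left-hand side of its inequality in (7). For every other vertex $v$, add variables $p_v,\bar p_v$. Replace the inequalities of (7) by

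$$\begin{aligned}
\varepsilon(p_v+\bar p_v)&=0&&\text{for each non-input vertex }v,\\
\varepsilon(p_u+\bar p_v)&\le\varepsilon\beta_{uv}&&\text{for each edge }(u,v),\\
\varepsilon p_v&\le\varepsilon\beta_v&&\text{for each output }v .
\end{aligned}$$

All coefficients are non-negative. The network is connected and the equalities are independent, so Assumption 1 holds.

By (3), on the equality constraints $\frac12V^TQV$ equals $\Phi_0+\varepsilon\Psi$ up to a constant. Here $\Phi_0$ is (8) without its last term. The form $\Psi$ is positive semidefinite, independent of $\varepsilon$, and strictly convex in the new variables $p_v$.

Given a routing, set $\beta_{uv}=0$ on its edges. At the end of each path, set $\beta_v$ to the corresponding right-hand side in (7). Set every other $\beta$ to a large number $\Lambda$. In Remark 2 choose

$$q=-\Lambda\sum_{e\text{ on a path}}a_e ,$$

where $a_e$ is the row of edge $e$.

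Consider one of the states in the statement, at $R=0$. Along each path, $p$ is constant. The used output rows thus become $\varepsilon$ times the rows of (7), and the state is regular. The term $q^TV$ vanishes on the closed constraints. Its only effect is to add $\Lambda$ to the multiplier of each path edge.

Minimizing over the $p_v$ off the paths leaves the objective $\Phi_0+\varepsilon\Psi'(x,z)$, where $\Psi'$ depends only on the routing. The signs in Lemma 2 are strict, and there are finitely many routings and states. Hence one small $\varepsilon$ gives the used outputs the stated signs in every case. This fixes $A$.

Neither $V$ nor these signals depend on $\Lambda$. For large $\Lambda$, all path edges have positive multipliers and all unused rows are strictly slack. By regularity, every sign persists for small $R$.

It remains to check admissibility. The inequalities along a path imply the corresponding inequality of (7), so the cost is non-negative on the feasible set. State (iv) at $R=0$ is the ideal steady state and has cost $0$.

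On the optimal set, $(x,z)$ is bounded as before. Each $p_v$ is then bounded, because $v$ lies on a path from an input to an output. A strictly feasible point of (7) extends to a strictly feasible point here: let $p$ increase slightly along each path, set the other $p_v$ to zero, and take $\Lambda$ large. Remark 1 applies. ∎

*Proof of Theorem 3(a).* Take $n=3$ and let $\Gamma$ be the complete bipartite graph from $6$ inputs to $N$ outputs. This gives $7N$ inequalities. Put $B=3^{\lfloor(N-1)/5\rfloor}$.

First suppose that some output switch has an opening delay above $B$. Choose a routing that avoids it, and start with that switch closed. The settled voltage is unique by (5), and by Lemma 4 this row is strictly slack there. The switch must open before the circuit settles, so $T>B$.

Otherwise, sort the opening delays of the outputs as $1\le w_1\le\dots\le w_N\le B$. Some $i$ satisfies $w_{i+5}\le3w_i$, since otherwise $w_N>B$. Route the three cells to the outputs $i,\dots,i+5$, using the assignment of Theorem 2. Start with exactly the path edges closed.

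By Lemma 4, only the six used outputs ever flip, and Lemma 3 describes their motion. Every round fires for a time at least $w_i$ and makes all lower cells ready.

Suppose the circuit settles, and consider the last round of cell $3$. It is followed by rounds of cells $1$, $2$ and $1$, which together last more than $3w_i$. By Lemma 2, $\mathsf P_3$ is wrong during these rounds for as long as it is closed. Its opening delay is at most $3w_i$, so it opens. Cell $3$ must then play again, a contradiction. Hence $T=\infty$. ∎

*Proof of Theorem 3(b).* Let $\Gamma$ be the Beneš network with $N=2^d$ inputs and $N$ outputs. It has $4dN$ edges, and every bijection from inputs to outputs is realized by vertex-disjoint paths [17, Section 3.2].

Take $n=N/2$ and choose the routing that realizes the assignment of Theorem 2 on the output switches. Start with exactly the path edges closed. By Lemma 4, the outputs follow the process analyzed in Theorem 2, and (6) follows. ∎

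## V. Example with four identical switches

Take $n=2$, $\gamma=0.01$ and $U_{\rm cost}=0$ in (7):

$$\begin{aligned}
\min\quad&z_1+z_2\\
\text{s.t.}\quad&x_1+x_2+z_1+z_2=-15,\\
&x_1\le-14,\qquad 0.99x_1+0.01z_1\le-10.395,\\
&x_2\le-1,\qquad\ \ 0.99x_2+0.01z_2\le-0.7425 .
\end{aligned}$$

With ideal diodes, the circuit returns $x=(-14,-1)$ and the optimal cost $0$.

Now give every switch the delay $1$ and start with all switches open. The table lists the solutions of (9) in the limit $R\to0$, rounded.

| Time | Cell 1 | Cell 2 | $x_1$ | $x_2$ | $z_1$ | $z_2$ | Wrong |
|---|---|---|---|---|---|---|---|
| $[0,1)$ | ready | ready | −4.98 | −4.98 | −2.52 | −2.52 | $\mathsf P_1,\mathsf S_1$ |
| $[1,2)$ | firing | ready | −14 | −230.9 | 346.5 | −116.6 | $\mathsf S_1$ |
| $[2,3)$ | spent | ready | −14 | −0.46 | −0.30 | −0.23 | $\mathsf P_2,\mathsf S_2$ |
| $[3,4)$ | spent | firing | −14 | −1 | −24.75 | 24.75 | $\mathsf P_1,\mathsf S_2$ |
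| $[4,5)$ | ready | spent | −6.98 | −1 | −3.52 | −3.50 | $\mathsf P_1,\mathsf S_1,\mathsf P_2$ |

The state and timers at time $5$ are those at time $1$. The circuit oscillates forever with period $4$.

## VI. Conclusion

With an instantaneous linear network and independent, signal-independent inertial delays, the best worst-case expected settling time of the circuit of [1] is $2^{\Theta(m)}$. For deterministic delays this remains true when the delays are tuned to the constraint matrix.

These bounds do not conflict with the measurement in [1], where amplifier slew rate was the limiting effect. They describe the regime in which the switches are the slowest components. They do not cover physical diodes, delays that depend on the comparator input, or centrally coordinated switches.

Two questions remain open within the model. The first concerns dynamic range: Theorems 2 and 3(b) use right-hand sides that span a factor $(7n)^{n-1}$, whereas Theorem 3(a) needs only $n=3$. We have not determined whether data of polynomial range defeat every random delay. The second is whether the factor $\log m$ can be removed from Theorem 3(b).
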